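# How many partly random hyperplanes it takes to separate random balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $N$ balls of radius $0\le r\le N^{-1/n}$ at independent uniform centres in the unit ball of $\mathbb R^n$, with $n\ge2$ fixed. We determine, up to constant factors in probability, how many hyperplanes are needed so that each disjoint pair of balls is separated by one of them. We do so for fully learned, partly random and fully random hyperplanes. Random biases with learned weights match fully learned hyperplanes at every such radius. Random weights with learned biases match them in the plane, but for $n\ge3$ only up to an explicit critical radius. Fully random hyperplanes lose a power of $N$ against both partly random types.

## I. Introduction

In this paper we count the hyperplanes needed to separate many balls when their weights, their biases, both or neither may depend on the balls.

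Our starting point is the paper of Schavemaker [1], who computed the probability that one partly or fully random hyperplane separates two balls. That paper suggests that partly random layers could combine the merits of learned and random ones, and proposes partly random tessellations as a next step. Its motivation is the work of Dirksen, Genzel, Jacques and Stollenwerk [2], in which a first layer has to separate many pairs of balls at once. Networks with random weights and learned biases are also known to be universal approximators [3].

Probabilities for a single pair do not settle the matter, because a learned parameter has to serve many pairs simultaneously. We settle it for $N$ uniformly placed balls of radius $r\le N^{-1/n}$ in a fixed dimension $n\ge2$, where each disjoint pair must be separated by a single hyperplane. With $\Lambda=(N^2/\log N)^{1/(n+1)}$, the number needed has the following order in probability.

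| Weights | Biases | Number of hyperplanes |
|---|---|---|
| learned | learned | $m_*\asymp\Lambda(1+r\Lambda)^{(n-1)(n+2)/(n+3)}$ |
| learned | random | $m_*$ |
| random | learned | $m_*+(N^2r^n)^{(n-1)/2}$ |
| random | random | $N^{2/n}(1+rN^{2/n})^{(n-1)(n+2)/2}$ |

The upper bounds use the uniform distributions of [1]. The lower bounds hold for every way of drawing the random parameters independently of the balls, so no other distribution does better.

The closest earlier results concern points and fully learned hyperplanes. Alon, Bollobás, Kim and Vu [4] showed, as an application of their hypergraph covering theorems, that $N$ random points in a square need $\Theta(N^{2/3}/\log^{1/3}N)$ lines. Har-Peled and Jones [5] obtained $N^{2/(n+1)}$ in dimension $n$, up to a logarithmic factor. For fully random hyperplanes and points, the closest pair is a known obstruction; see [6]. What we add is the two partly random cases and the dependence on the radius.

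In §II we fix the setting, and in §III we prove the lower bound for fully learned hyperplanes. The main work is in §IV, where we show that optimizing just one of the two parameters lets a hyperplane separate many hard pairs. In §§V–VII we treat random biases, random weights and the fully random case. We compare the results in §VIII.

## II. Setting

Fix $n\ge2$. We write $(\cdot\mid\cdot)$ for the inner product, $\mathbb B$ for the closed unit ball, $d$ for geodesic distance on $\mathbb S^{n-1}$, and $[\,\cdot\,]$ for the Iverson bracket. For a *weight* $w\in\mathbb S^{n-1}$ and a *bias* $b\in\mathbb R$, let $\mathsf H[w;b]=\{y:(w\mid y)=b\}$.

Our balls are closed, have radius $r\in[0,N^{-1/n}]$, and have independent uniform centres $X_1,\dots,X_N\in\mathbb B$. At the largest radius their volumes add up to that of $\mathbb B$.

**Definition.** A hyperplane *separates* two balls if they lie in opposite open half-spaces. A family of hyperplanes is *separating* if every two disjoint balls among the $N$ are separated by one of its members.

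Let $\mathsf w_1,\mathsf w_2,\dots$ be uniform on $\mathbb S^{n-1}$ and $\mathsf b_1,\mathsf b_2,\dots$ uniform on $[-1,1]$, independent of each other and of the centres. We study four random variables:

- $m_{\rm opt}$ is the least size of a separating family.
- $m_{\mathsf b}$ is the least $m$ for which some weights $w_i$ make $\{\mathsf H[w_i;\mathsf b_i]\}_{i\le m}$ separating.
- $m_{\mathsf w}$ is the least $m$ for which some biases $b_i$ make $\{\mathsf H[\mathsf w_i;b_i]\}_{i\le m}$ separating.
- $m_{\mathsf w,\mathsf b}$ is the least $m$ for which $\{\mathsf H[\mathsf w_i;\mathsf b_i]\}_{i\le m}$ is separating.

Throughout, $N$ is large and $L=\log N$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n$ unless a subscript indicates otherwise. "Whp" means with probability tending to 1, uniformly in $r$. We write $m\asymp_{\mathbb P}a$ if for each $\varepsilon>0$ we have $a/C_\varepsilon\le m\le C_\varepsilon a$ with probability at least $1-\varepsilon$ for all large $N$.

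A *pair* $i<j$ has midpoint $x=(X_i+X_j)/2$, axis $u=(X_i-X_j)/|X_i-X_j|$ and gap $|X_i-X_j|-2r$. Its *position* is $v=(x,u)\in\mathbb B\times\mathbb S^{n-1}$. The pair is *$\delta$-close* if its gap lies in $(0,\delta]$. A *matching* is a set of pairs no two of which share an index. Put

$$\alpha(\delta)=\sqrt{\frac{\delta}{2r+\delta}},\qquad p(\delta)=\delta\,\alpha(\delta)^{n-1},\qquad \nu(\delta)=N^2\delta(2r+\delta)^{n-1}.$$

Let $\phi\in[0,\pi/2]$ be the angle between the lines $\mathbb Rw$ and $\mathbb Ru$. Then $\mathsf H[w;b]$ separates a pair of gap $\delta>0$ exactly when

$$2|b-(w\mid x)|<\delta-(2r+\delta)(1-\cos\phi).$$

Since $4\phi^2/\pi^2\le1-\cos\phi\le\phi^2/2$, we get

$$\phi\le\alpha(\delta),\ |b-(w\mid x)|<\tfrac\delta4\ \ \Longrightarrow\ \ \text{separation}\ \ \Longrightarrow\ \ \phi\le2\alpha(\delta),\ |b-(w\mid x)|\le\tfrac\delta2. \tag{1}$$

Thus a random weight admits a separating bias with probability $\asymp\alpha(\delta)^{n-1}$, and a fully random hyperplane separates with probability $\asymp p(\delta)$. These are the orders of the exact expressions in [1, Theorems IV and V]. For $t\ge1$,

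$$1\le\frac{\alpha(t\delta)}{\alpha(\delta)}\le\sqrt t,\qquad t\le\frac{p(t\delta)}{p(\delta)}\le t^n,\qquad t\le\frac{\nu(t\delta)}{\nu(\delta)}\le t^n. \tag{2}$$

> From here on, $\delta_0$ and $\delta_*$ are defined by $\nu(\delta_0)=1$ and $\nu(\delta_*)p(\delta_*)=L$. We set $\delta_1=L^2\delta_*$ and $m_*=1/p(\delta_*)=\nu(\delta_*)/L$.

The first equation implies $\delta_0\le N^{-2/n}\le2r+\delta_0$, and gives

$$2r+\delta_0\asymp r+N^{-2/n},\qquad \alpha(\delta_0)^{-2}=N^2(2r+\delta_0)^n. \tag{3}$$

With $\Lambda=(N^2/L)^{1/(n+1)}$, the second reads $(\Lambda\delta_*)^{n+3}(2r\Lambda+\Lambda\delta_*)^{n-1}=1$. Hence $\delta_*\le1/\Lambda$ and

$$2r+\delta_*\asymp\frac{1+r\Lambda}{\Lambda},\qquad m_*\asymp\Lambda(1+r\Lambda)^{(n-1)(n+2)/(n+3)}. \tag{4}$$

Since $N\ge\Lambda^{(n+1)/2}$, we have $r\Lambda\le\Lambda^{(n-1)/(2n)}$, so (4) gives $m_*\le N^{1-c}$. Consequently

$$N^{-2}\le\delta_0\le\delta_*,\qquad \nu(\delta_1)\le L^{2n+1}m_*\le N^{1-c},\qquad \frac{\delta}{\alpha(\delta)}\le2r+\delta\lesssim N^{-1/n}\quad(\delta\le\delta_1). \tag{5}$$

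We write $|E|$ for the natural product measure of $E\subseteq\mathbb B\times\mathbb S^{n-1}$.

**Lemma 1.**

(a) The expected number of $\delta$-close pairs with position in $E$ is $\lesssim\nu(\delta)|E|$.

(b) Suppose a property of $(X_i,X_j)$ holds for $\mu$ pairs in expectation. Then it holds throughout some matching of size $s$ with probability at most $\mu^s/s!$.

(c) There is $\Delta=\Delta(n)$ such that whp every set of $y$ pairs that are $\delta_1$-close contains a matching of size at least $y/(2\Delta)$.

(d) For $\delta\le\delta_1$, the number of $\delta$-close pairs is $\gtrsim\nu(\delta)$ with probability $1-O(1/\nu(\delta))$.

*Proof.* For (a), the map $(X_i,X_j)\mapsto(x,X_i-X_j)$ preserves volume; use polar coordinates for the difference. Part (b) is a union bound, as the pairs of a matching are independent.

Given $X_i$, the other centres independently form a $\delta_1$-close pair with it, each with probability $\lesssim\nu(\delta_1)/N^2$. By (5), some index lies in more than $\Delta$ such pairs with probability at most $N(CN^{-c})^\Delta$, which is $o(1)$ for large $\Delta$. Choosing a matching greedily gives (c).

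In (d), every midpoint with $|x|\le1/2$ keeps both centres in $\mathbb B$, so the mean is $\asymp\nu(\delta)$. The variance is $\lesssim\nu(\delta)+\nu(\delta)^2/N\lesssim\nu(\delta)$, and Chebyshev's inequality applies. ∎

## III. Fully learned case

We first bound what any choice of hyperplanes can achieve. The idea, used for points in [5], is that no hyperplane separates many close pairs.

**Theorem III.** In the setting of §II, whp $m_{\rm opt}\gtrsim m_*$.

*Proof.* Take a set of $N^{O(1)}$ parameters $(w',b')$ that approximates every $(w,b)\in\mathbb S^{n-1}\times[-1,1]$ to within $\delta_*$ in each coordinate. Suppose $\mathsf H[w;b]$ separates a $\delta_*$-close pair. Then $|b|\le1$. By (1) and (5), the axis of the pair makes an angle of at most $3\alpha(\delta_*)$ with $\mathbb Rw'$, and $|b'-(w'\mid x)|\le3\delta_*$.

For fixed $(w',b')$, Lemma 1(a) bounds the expected number of such pairs by $C\nu(\delta_*)p(\delta_*)=CL$. By Lemma 1(b,c) and a union bound, whp every $(w',b')$ has $O(L)$ of them. So whp every hyperplane separates $O(L)$ of the $\delta_*$-close pairs. By Lemma 1(d) there are whp $\gtrsim Lm_*$ such pairs. ∎

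## IV. Separating many pairs at once

To match Theorem III, a typical hyperplane must separate about $L$ close pairs that no earlier hyperplane has separated. The remaining pairs depend on all earlier choices. We therefore prove a statement that holds simultaneously for all sufficiently large sets of remaining pairs.

We treat both partly random models together. Write $\omega\in\Omega$ for the random parameter and $z\in Z$ for the learned one, so that $\{\Omega,Z\}=\{\mathbb S^{n-1},[-1,1]\}$. Let $\sigma$ denote the uniform probability measure on either space.

Sort the $\delta_1$-close pairs by the number $\delta\in\{\delta_1/2,\delta_1/4,\dots\}$ for which their gap lies in $(\delta,2\delta]$. For a given $\delta$, abbreviate $\alpha(\delta),p(\delta),\nu(\delta)$ to $\alpha,p,\nu$. Say that $\mathsf H[w;b]$ *hits* $(x,u)$ if

$$d(w,u)<\alpha\quad\text{and}\quad|b-(w\mid x)|<\delta/4.$$

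By (1), a hyperplane that hits the position of a pair with gap in $(\delta,2\delta]$ separates that pair.

Put $D=N^{1/(12n)}$ and $\rho=\alpha D^{-9}$. By (5), $\delta\lesssim\alpha D^{-12}$. Partition $Z$ into *windows* of diameter at most $\rho$ and measure $\asymp\rho^{\dim Z}$. On the sphere, the Voronoi cells of a maximal $\rho/3$-separated set will do.

**Lemma 2.** Let $\kappa=1$ and $\lambda=\alpha^{n-1}$ for random weights. For random biases, let $\kappa$ range over $2,1,\frac12,\dots$ and let $\lambda=\alpha\kappa$. For each $\kappa$ there is a partition of $\Omega$ into cells $J$ with $\sigma(J)\asymp\lambda$, and almost all positions can be partitioned into sets $E(\kappa,J)$, such that:

(i) $|E(\kappa,J)|\lesssim\kappa\lambda$.

(ii) For $v\in E(\kappa,J)$ and $\omega\in J$, some $z$ makes the hyperplane $(\omega,z)$ hit $v$.

(iii) If $\kappa\ge L^{-2n-1}$, the set of such $z$ has measure at least $\tau:=cp/\lambda$ and fills at most a fraction $D^{-2}$ of any window.

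*Proof.* For random weights, take cells of diameter less than $\alpha$ and put $E(1,J)=\mathbb B\times J$. The hitting biases form an interval of length $\asymp\delta$, and $\delta/\rho\lesssim D^{-3}$. All three claims follow.

For random biases, let $\theta\in[0,\pi]$ be the angle between $x\ne0$ and $u$. Choose $\kappa$ so that

$$\kappa\le|x|(\alpha+\sin\theta)<2\kappa.$$

Let $\theta'$ range over $\theta+[\alpha/4,\alpha/2]$ if $\theta\le\pi/2$, and over $\theta-[\alpha/4,\alpha/2]$ otherwise. As $\alpha\le1$, we have $\sin\theta'\asymp\alpha+\sin\theta$. The numbers $|x|\cos\theta'$ therefore fill an interval $I\subseteq[-1,1]$ of length $\asymp\alpha\kappa$, within $O(\alpha\kappa)$ of $(u\mid x)$.

Cut $[-1,1]$ into equal cells of length $\asymp\alpha\kappa$, short enough that every such $I$ contains one. Assign $(x,u)$ to the leftmost cell $J\subseteq I$. For fixed $u$, the points $x$ assigned to $(\kappa,J)$ lie within $2\kappa$ of $\mathbb Ru$ and have $(u\mid x)$ within $O(\alpha\kappa)$ of $J$. Their volume is $\lesssim\kappa^{n-1}\alpha\kappa\lesssim\kappa\lambda$, which is (i).

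Now let $b=|x|\cos\theta'\in J$, and use polar coordinates on the sphere with pole $x/|x|$. Let $w_0$ be the point of polar angle $\theta'$ on a meridian through $u$. Then $(w_0\mid x)=b$ and $d(w_0,u)\le\alpha/2$, which is (ii).

If $\kappa\ge L^{-2n-1}$, then $\delta/\kappa=o(\alpha)$. Also $|x|\sin t\asymp\kappa$ for $|t-\theta'|\le c\alpha$. Hence $\{w:|b-(w\mid x)|<\delta/4\}$ is a zone extending $\asymp\delta/\kappa$ to either side of the parallel through $w_0$. That parallel has radius $\sin\theta'\gtrsim\alpha$, so the part of the zone within $\alpha/4$ of $w_0$ has measure $\gtrsim\alpha^{n-2}\delta/\kappa=p/\lambda$. The zone meets a window in measure $\lesssim\rho^{n-2}\delta/\kappa$, which is a fraction $\lesssim\delta/(\kappa\rho)=o(D^{-2})$ of the window. This is (iii). ∎

We call $(\delta,\kappa)$ a *level*. Its *class* for the cell $J$ consists of the pairs with gap in $(\delta,2\delta]$ and position in $E(\kappa,J)$. A level is *main* if $\delta\ge\delta_*/L$ and $\kappa\ge L^{-2n-1}$, and *minor* otherwise. There are $O(L)$ main levels, with $N^{O(1)}$ classes in all.

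For a bounded measurable function $f$ on $\Omega\times Z$, let

$$Tf(v)=\iint f(\omega,z)\,[(\omega,z)\text{ hits }v]\,d\sigma(\omega)\,d\sigma(z).$$

The next lemma says that moving mass within windows barely changes $Tf$. Its first half is the classical smoothing estimate for the Radon transform [7].

**Lemma 3.** If $f(\omega,\cdot)$ has mean zero on every window for every $\omega$, then $\|Tf\|_{L^2(\mathbb B\times\mathbb S^{n-1})}\lesssim D^{-3}p\,\|f\|_2$.

*Proof.* View $f$ as a function of $(w,b)$ that vanishes for $|b|>1$. Put $\eta=\alpha D^{-6}$. Fix an even Schwartz function $\zeta$ with $0\le\hat\zeta\le1$ and $\hat\zeta=1$ on $[-1,1]$. Split the indicator $\chi$ of $(-\delta/4,\delta/4)$ as $\chi_0+\chi_1$, where $\chi_0=\chi*\eta^{-1}\zeta(\cdot/\eta)$. Split $T=T_0+T_1$ accordingly.

Taking Fourier transforms in $b$,

$$T_1f(x,u)=\frac12\int_{d(w,u)<\alpha}\int_{\mathbb R}\hat f(w,\xi)\hat\chi_1(\xi)e^{2\pi i\xi(w\mid x)}\,d\xi\,d\sigma(w).$$

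Each of the parts $\xi>0$ and $\xi<0$ is an inverse Fourier transform on $\mathbb R^n$ written in polar coordinates. Plancherel's theorem gives

$$\int_{\mathbb R^n}|T_1f(x,u)|^2dx\lesssim\int_{d(w,u)<\alpha}\int_{\mathbb R}|\hat f(w,\xi)\hat\chi_1(\xi)|^2|\xi|^{1-n}\,d\xi\,d\sigma(w).$$

Here $|\hat\chi_1|\le\delta$, and $\hat\chi_1$ vanishes for $|\xi|\le1/\eta$. Integrating over $u$ yields

$$\|T_1f\|_2^2\lesssim\delta^2\eta^{n-1}\alpha^{n-1}\|f\|_2^2\le D^{-6}p^2\|f\|_2^2.$$

The kernel of $T_0$ is $[d(w,u)<\alpha]\,\chi_0(b-(w\mid x))$. As $\delta\le\eta$,

$$|\chi_0(t)|+\eta|\chi_0'(t)|\lesssim\delta\psi(t),\qquad\text{where }\psi(t)=\eta^{-1}(1+|t|/\eta)^{-2}.$$

By the hypothesis on $f$, we may subtract from the kernel its window average in $z$. Within a window, $d(w,u)$ and $b-(w\mid x)$ vary by at most $\rho\le\eta$. The new kernel is therefore bounded in absolute value by

$$C\delta\,\psi(b-(w\mid x))\Bigl(\frac\rho\eta\,[d(w,u)<\alpha]+[\,|d(w,u)-\alpha|\le\rho\,]\Bigr).$$

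The integral of this bound over $(w,b)$, and its integral over $(x,u)$, are both $\lesssim\delta(\alpha^{n-1}\rho/\eta+\alpha^{n-2}\rho)\lesssim D^{-3}p$. Schur's test finishes the proof. ∎

**Lemma 4.** Whp the following holds for every class of every main level, with $J$ its cell. Let $s\ge s_0:=L+C\nu\lambda/D$, and take any matching of $s$ pairs from the class. Then for at least half of the $\omega\in J$, in measure, some hyperplane $(\omega,z)$ hits at least

$$k(s)=\frac{\log D}{\log\bigl(1+33\log D/(s\tau)\bigr)}$$

of these pairs.

*Proof.* Fix the class and $s$, and put $q=1+33\log D/(s\tau)$, so that $q^{k(s)}=D$. If $q\ge D$, then $k(s)\le1$ and Lemma 2(ii) suffices. Assume $q<D$.

List the pairs of a matching in lexicographic order of their indices, and let $v_1,\dots,v_s$ be their positions. Let $h_t(\omega,z)$ be the number of $v_1,\dots,v_t$ hit by $(\omega,z)$. Let $\Phi_t(\omega,z)\ge1$ be the average of $q^{h_t(\omega,\cdot)}$ over the window containing $z$. Define

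$$J_t=\{\omega\in J:h_t(\omega,z)<k(s)\text{ for all }z\},\qquad g_t=[\omega\in J_t]\,\frac{q^{h_t}}{\Phi_t},\qquad f_t=g_t-[\omega\in J_t].$$

The sets $J_t$ decrease from $J_0=J$, and $0\le g_t\le D$. We must show that $\sigma(J_s)\le\sigma(J)/2$.

Call $v_{t+1}$ *bad* if $|Tf_t(v_{t+1})|>\tau\sigma(J)/4$. This threshold is $\asymp p$. The function $f_t$ has mean zero on windows, and $\|f_t\|_2^2\lesssim D^2\lambda$. By Lemma 3 and Chebyshev's inequality, the bad values of $v_{t+1}$ form a set of measure $\lesssim D^{-4}\lambda$. This set depends only on $v_1,\dots,v_t$.

We first show that no matching has $s/2$ or more bad members. Let $M=C\nu\lambda$ and $P=\binom N2$. For a fixed matching of indices, expose the pairs in order. They are independent. By Lemma 1(a), given the earlier pairs, the next one lies in the class with probability at most $M/P$. It lies in the class and is bad with probability at most $D^{-4}M/P$. So the expected number of matchings of size $s$ in the class with at least $s/2$ bad members is at most

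$$\frac{P^s}{s!}\,2^s\Bigl(\frac MP\Bigr)^sD^{-2s}\le\Bigl(\frac{2eM}{sD^2}\Bigr)^s\le\Bigl(\frac{2e}D\Bigr)^s.$$

The sum of these bounds over all $s\ge L$ and all $N^{O(1)}$ classes is $o(1)$.

Now take a matching with fewer than $s/2$ bad members, and suppose that $\sigma(J_s)>\sigma(J)/2$. Whenever $v_{t+1}$ is not bad, Lemma 2(iii) gives

$$Tg_t(v_{t+1})\ge\tau\sigma(J_t)-\tau\sigma(J)/4\ge\tau\sigma(J)/4.$$

For $\omega\in J_t$ we have $\Phi_{t+1}/\Phi_t=1+y$, where $y$ is the window average of $(q-1)g_t\,[(\omega,z)\text{ hits }v_{t+1}]$. Lemma 2(iii) gives $0\le y\le D\cdot D\cdot D^{-2}=1$, so $\log(1+y)\ge y/2$. Therefore

$$\sum_{t<s}\iint_{J_t\times Z}\log\frac{\Phi_{t+1}}{\Phi_t}\ \ge\ \frac{q-1}2\sum_{t<s}Tg_t(v_{t+1})\ \ge\ \frac{33}{16}\,\sigma(J)\log D.$$

For fixed $(\omega,z)\in J\times Z$, the sum on the left telescopes to $\log\Phi_{t+1}$, where $t<s$ is the last time with $\omega\in J_t$. At that time $\Phi_{t+1}\le qD\le D^2$. So the left side is at most $2\sigma(J)\log D$, a contradiction. ∎

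**Theorem IV.** In either partly random model of §II, whp $O(m_*)$ hyperplanes suffice to separate all disjoint pairs outside the minor levels.

*Proof.* For the first $\lceil m_*\rceil$ hyperplanes, choose $z$ at random too. Since $p(\delta_1)\ge L^2/m_*$, they miss some pair of gap greater than $\delta_1$ with probability at most $N^2e^{-cL^2}$.

By Lemma 1(a–c) and Lemma 2(i), whp each class of each main level has $O(\nu\kappa\lambda+L)$ pairs. Fix centres for which this, Lemma 1(c) and Lemma 4 hold. Give each main level its own block of draws of $\omega$. When a draw falls in $J$, choose $z$ to hit as many remaining pairs of the corresponding class as possible, and remove them.

Suppose $y$ pairs of the class remain. If $y\ge2\Delta s_0$, call a draw in $J$ a *success* if it removes at least $k(y/(2\Delta))$ pairs. If $y<2\Delta s_0$, call every draw in $J$ a success; by Lemma 2(ii) it removes a pair unless none is left. The function $k$ is increasing. So by Lemmas 1(c) and 4, each draw is a success with probability at least $\sigma(J)/2$, whatever happened before.

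While $y\ge4\Delta s_0$, halving $y$ takes at most $1+y/k(y/(4\Delta))$ successes. Let $\beta$ be $\frac1{4n}$ or $1-\frac1{4n}$. Since $\log(1+a)\lesssim a^{1-\beta}$ for $a>0$, and $\log D\asymp L$,

$$\frac{y}{k(y/(4\Delta))}\lesssim\frac1\tau\Bigl(\frac{y\tau}L\Bigr)^\beta.$$

There are $O(L)$ halvings, over which these bounds sum geometrically. The last $O(s_0)$ pairs cost at most one success each. So the class is exhausted after

$$S=C\Bigl(s_0+\frac1\tau\Bigl(\frac{\nu\kappa\lambda\tau}L\Bigr)^\beta\Bigr)$$

successes. (If $\nu\kappa\lambda\le L$, the class has only $O(s_0)$ pairs to begin with.)

As $S\ge L$, Chernoff's bound shows that $O(S/\lambda)$ draws exhaust all classes of the level with probability at least $1-1/N$. Since $\tau\lambda\asymp p$, the block has length

$$\lesssim\frac L\lambda+\frac\nu D+\frac{\kappa^\beta}p\Bigl(\frac{\nu p}L\Bigr)^\beta. \tag{6}$$

On main levels $\tau\le D^{-2}$ and $1/p\le L^nm_*$, so $L/\lambda\lesssim L^{n+1}D^{-2}m_*$. Also $\nu/D\le L^{2n+1}m_*/D$. The first two terms of (6) thus sum to $o(m_*)$ over the main levels.

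For the third term put $t=\delta/\delta_*$ and use (2). If $t\ge1$, take $\beta=\frac1{4n}$. Then $1/p\le m_*/t$ and $\nu p/L\le t^{2n}$, so the term is at most $\kappa^\beta m_*t^{-1/2}$. If $t<1$, take $\beta=1-\frac1{4n}$. The term then equals

$$\kappa^\beta\,\frac\nu L\Bigl(\frac L{\nu p}\Bigr)^{1/(4n)}\le\kappa^\beta m_*t^{1/2}.$$

Both $t$ and $\kappa\le2$ run through geometric progressions, so the total is $O(m_*)$. ∎

The minor levels contain few pairs. Indeed, (2) and (5) give

$$\sum_{\text{minor}}\nu\kappa\lesssim\nu(\delta_*/L)+L^{-2n-1}\nu(\delta_1)\lesssim m_*. \tag{7}$$

We can thus afford one hyperplane per pair, provided that suitable random parameters turn up.

**Lemma 5.** For any level and any $t\ge1$, a block of $O(\nu\kappa+t/\lambda)$ draws suffices to separate all pairs of the level, unless the event of Lemma 1(c) fails or an event of probability $O(\nu\kappa e^{-t})$ occurs.

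*Proof.* Let $\mu_J\lesssim\nu\kappa\lambda$ be the expected size of the class for $J$, and put $s=\lceil e^2\max_J\mu_J+t\rceil$. By Lemma 1(b), this class contains a matching of size $s+1$ with probability at most $\mu_J(e\mu_J/s)^s\le\mu_Je^{-t}$. Otherwise it has at most $2\Delta s$ pairs.

The class is nonempty with probability at most $\mu_J$. Independently of this, $Cs/\lambda$ draws put fewer than $2\Delta s$ values in $J$ with probability at most $e^{-t}$. Now apply Lemma 2(ii), and note that $\sum_J\mu_J\lesssim\nu\kappa$. ∎

## V. Random biases

With random biases, the wait for suitable parameters is negligible.

**Theorem V.** In the setting of §II, whp

$$m_{\mathsf b}\asymp m_{\rm opt}\asymp\Lambda(1+r\Lambda)^{(n-1)(n+2)/(n+3)}.$$

*Proof.* Clearly $m_{\rm opt}\le m_{\mathsf b}$. By Theorems III and IV and (4), it remains to handle the minor levels with $O(m_*)$ draws. Whp no pair is $N^{-3}$-close, which leaves $O(L)$ values of $\delta$.

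Put $G=N^2(2r+\delta_1)^n$, so that $\nu\le G\alpha^2$ for each $\delta$. Let $a>0$. A position with $\kappa<a$ has $|x|\sin\theta<2a$ and $|x|<2a/\alpha$. Such positions have measure $\lesssim a\min(1,a/\alpha)\le a^{3/2}\alpha^{-1/2}$. For a given $\delta$, the expected number of pairs with $\kappa<a$ is therefore $\lesssim G(a\alpha)^{3/2}$.

Take $a\alpha=(GL^2)^{-2/3}$ and sum over $\delta$. Whp every nonempty level has $\lambda=\alpha\kappa\ge(GL^2)^{-2/3}$, which leaves $O(L^2)$ levels. Apply Lemma 5 with $t=2L$ to the minor ones among them. By (7), whp

$$O(m_*)+O\bigl(L^3(GL^2)^{2/3}\bigr)$$

draws suffice.

Finally, (4) gives $G\lesssim L^{2n+1}\Lambda(1+r\Lambda)^n$. For $n\ge2$,

$$\frac{2n}3-\frac{(n-1)(n+2)}{n+3}=\frac{6+3n-n^2}{3n+9}\le\frac8{15}.$$

Since $r\Lambda\le\Lambda^{1/2}$, we obtain $G^{2/3}/m_*\lesssim L^{O(1)}\Lambda^{-1/3+4/15}$. The second term above is thus $o(m_*)$. ∎

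## VI. Random weights

Two nearly tangent balls can only be separated by a weight close to their axis. Waiting for such a weight may now dominate.

**Theorem VI.** In the setting of §II,

$$m_{\mathsf w}\asymp_{\mathbb P}m_*+(N^2r^n)^{(n-1)/2}.$$

The lower bound holds for every sequence of weights independent of the centres.

*Proof.* Put $K=\alpha(\delta_0)^{1-n}$. By (3), $K\asymp(1+N^2r^n)^{(n-1)/2}$, so the claim is that $m_{\mathsf w}\asymp_{\mathbb P}m_*+K$.

For the lower bound, condition on the first $m$ weights and let $\delta=A\delta_0$, where $A\ge1$ is fixed. By Lemma 1(d), with probability $1-O(1/A)$ there are $\gtrsim\nu(\delta)$ pairs that are $\delta$-close. By (1), each needs a weight whose line is within angle $2\alpha(\delta)$ of its axis. The expected number of $\delta$-close pairs that have such a weight is $\lesssim m\nu(\delta)\alpha(\delta)^{n-1}$. Markov's inequality and (2) give

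$$\mathbb P\{m_{\mathsf w}\le m\}\lesssim1/A+A^nm/K. \tag{8}$$

This is as small as we like if we take first $A$ large and then $m/K$ small. Theorem III supplies the term $m_*$.

For the upper bound, only the minor levels remain by Theorem IV. Fix $\varepsilon\in(0,1)$. With probability $1-O(\varepsilon)$, all levels with $\nu<\varepsilon$ are empty. By (2), the other levels have $\delta\ge\varepsilon\delta_0$. Apply Lemma 5 to the minor ones among them, with $t=\log((2+\nu)^2/\varepsilon)$. Since $\nu$ at least doubles from one level to the next, the failure probability is

$$\lesssim o(1)+\sum\frac{\varepsilon\nu}{(2+\nu)^2}\lesssim o(1)+\varepsilon.$$

By (7), the number of draws is $\lesssim m_*+\sum t\,\alpha^{1-n}$.

Number these levels $j=0,1,\dots$ by increasing $\delta$. By (2), $t\lesssim j+\log(2/\varepsilon)$. While $\delta\le r$, doubling $\delta$ multiplies $\alpha$ by at least $\sqrt{3/2}$. These levels therefore contribute

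$$\lesssim\log(2/\varepsilon)\,\alpha(\varepsilon\delta_0)^{1-n}\le C_\varepsilon K.$$

The levels with $\delta>r$ have $\alpha^2\ge1/3$, and contribute $O_\varepsilon(L^2)=o(m_*)$. ∎

## VII. Fully random case

When nothing is learned, the smallest gap alone determines the order.

**Theorem VII.** In the setting of §II,

$$m_{\mathsf w,\mathsf b}\asymp_{\mathbb P}\frac1{p(\delta_0)}\asymp N^{2/n}(1+rN^{2/n})^{(n-1)(n+2)/2}.$$

The lower bound holds for every sequence of hyperplanes independent of the centres.

*Proof.* The second relation follows from (3) and $p(\delta)=(2r+\delta)\alpha(\delta)^{n+1}$.

By (1) and Lemma 1(a), a fixed hyperplane separates $\lesssim\nu(\delta)p(\delta)$ of the $\delta$-close pairs in expectation. The argument for (8) now gives

$$\mathbb P\{m_{\mathsf w,\mathsf b}\le m\}\lesssim1/A+A^nm\,p(\delta_0),$$

which proves the lower bound.

Conversely, with probability $1-O(\varepsilon)$ no pair is $\varepsilon\delta_0$-close. Sort the larger gaps dyadically and use (2). The expected number of pairs with gap above $\varepsilon\delta_0$ that $m$ fully random hyperplanes miss is

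$$\lesssim\sum_{j\ge0}2^{nj}\exp\bigl(-c\,2^j\varepsilon^nm\,p(\delta_0)\bigr).$$

This is less than $\varepsilon$ once $m\,p(\delta_0)\ge C_\varepsilon$. ∎

## VIII. Discussion

For uniformly placed balls in a fixed dimension, our theorems show how far the advantage found in [1] extends. Learning one of the two parameters always helps: $m_{\mathsf w,\mathsf b}$ exceeds both $m_{\mathsf b}$ and $m_{\mathsf w}$ by a factor of order at least $N^{2/(n(n+1))}$, in probability. Once the weights are learned, learning the biases as well saves only a constant factor. Our constructions choose each learned parameter once, without seeing later draws.

The two partly random models can differ greatly, however. For $n=2$ the extra term in Theorem VI is $Nr\le\sqrt N=o(m_*)$, so random weights are optimal at every radius in our range. For $n\ge3$, put

$$r_c=\bigl(\Lambda^{2/(n-1)}N^{-2}\bigr)^{1/n}\le1/\Lambda.$$

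The extra term equals $\Lambda(r/r_c)^{n(n-1)/2}$, whereas

$$\Lambda\lesssim m_*\lesssim\Lambda(1+r/r_c)^{(n-1)(n+2)/(n+3)},$$

with a smaller exponent. Hence $m_{\mathsf w}/m_{\rm opt}$ is bounded in probability if and only if $r=O(r_c)$. In $\mathbb R^3$ we have $r_c=N^{-1/2}L^{-1/12}$, and the two ends of the range are as follows.

| | $m_{\rm opt}$ and $m_{\mathsf b}$ | $m_{\mathsf w}$ | $m_{\mathsf w,\mathsf b}$ |
|---|---|---|---|
| $r=0$ | $N^{1/2}L^{-1/4}$ | $N^{1/2}L^{-1/4}$ | $N^{2/3}$ |
| $r=N^{-1/3}$ | $N^{7/9}L^{-2/3}$ | $N$ | $N^{7/3}$ |

A separating family can serve as the first layer of a threshold network. Label the balls $\pm1$ in any way that gives intersecting balls equal labels. For each positive ball, let a second-layer neuron test membership in all half-spaces of the family that contain it. The disjunction of these neurons classifies every point of every ball correctly, and the same first layer works for all such labellings.

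Our lower bounds concern separation of each pair by a single hyperplane, the notion used in [1]. For $r=0$ this amounts to giving the points distinct sign patterns. For $r>0$ several hyperplanes may distinguish two balls jointly, and we claim no lower bound for that weaker requirement. Our constants also depend on $n$, and our centres are uniform in a ball. Growing dimension and centres on curved manifolds, both of interest in [1], are not covered here.
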